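# The Price of Unknown Sampling Probabilities in Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a bounded $n\times n$ matrix of rank $r$ from noisy entries, each revealed independently with an unknown probability of at least $p$. When the probabilities are equal or known, mean squared error of order $r/(pn)$ is achievable efficiently. Otherwise, the best efficient rate we know of that does not depend on their heterogeneity is $r^2/(pn)$.

We give a polynomial-time estimator with error $O(r^{3/2}/(pn))$, with no logarithmic factor, incoherence assumption or condition number. It hides the observed cells among random unlabeled cells before computing weights. We prove a matching lower bound, which holds unconditionally for estimators of degree at most $n^{1/13}$, and for all polynomial-time estimators under the Kesten–Stigum conjecture for labeled block models. Exhaustive search attains $r/(pn)$ up to a logarithm, so the factor $\sqrt r$ is computational. In the same two senses, the slow rate of max-norm least squares is optimal for distribution-free matrix completion from between $rn$ and $r^2n$ observations.

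## 1 Introduction and related work

The observed entries of a data matrix are rarely a uniform sample. Users choose which films to rate, and respondents choose which questions to answer. The chance of seeing an entry is usually unknown and may depend on the matrix itself (Schnabel et al., 2016; Ma & Chen, 2019).

We assume only that this chance is never too small. This is known as *semi-random* sampling (Cheng & Ge, 2018; Kelner et al., 2024a), or as heterogeneous missingness (Klopp, 2015; Wang et al., 2021).

**Assumption 1 (bounded low-rank target).** The matrix $M\in[-1,1]^{n\times n}$ has rank at most $r$. The responses $Y_{ij}\in[-1,1]$ are independent, with $\mathbb EY_{ij}=M_{ij}$.

**Assumption 2 (semi-random sampling).** The learner sees $Y_{ij}$ for $(i,j)\in\Omega$. Each cell belongs to $\Omega$ with probability $p_{ij}\ge p$, independently of the other cells and of $Y$. The learner knows $r$ and $p$. The $p_{ij}$ are unknown and may depend on $M$.

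The *risk* of an estimator is $n^{-2}\mathbb E\|\hat M-M\|_F^2$.

Without noise, extra observations cannot hurt nuclear norm minimization, because they only add constraints that $M$ satisfies. With noise, they can drown out the informative observations. Unweighted least squares with a nuclear norm penalty pays the ratio $\mu=\max_{ij}p_{ij}/p$ in its risk bound (Klopp, 2014; 2015), and $\mu$ can be as large as $1/p$. Reweighting the observed cells into a spectral expander removes $\mu$, but costs an extra factor of $r$. This leaves a first question:

*What is the optimal risk in polynomial time when the sampling probabilities are unknown?*

A similar gap appears when the probabilities are arbitrary and errors are weighted by them. From $N$ observations, max-norm least squares has error $O(\sqrt{rn/N})$, while rank-constrained least squares has error $\tilde O(rn/N)$ (Srebro & Shraibman, 2005; Foygel & Srebro, 2011). Only the former is known to be efficient, which raises a second question:

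*Can the fast rate be attained efficiently for every sampling distribution?*

| Method | Risk | Limitation |
|---|---|---|
| Inverse probability weighting, as in Koltchinskii et al. (2011) | $r/(pn)$ | Needs the $p_{ij}$ |
| Nuclear norm (Klopp, 2014; 2015) | $\mu r/(pn)$ | Depends on $\mu$ |
| Max-norm (Cai & Zhou, 2016) | $\sqrt{\mu r/(pn)}$ | Depends on $\mu$ |
| Spectral reweighting (Wang et al., 2021; see Section 3) | $r^2/(pn)$ | |
| **Theorem 3.3** | $r^{3/2}/(pn)$ | |
| **Proposition 3.4** | $r\log(2+pn)/(pn)$ | Exponential time |
| **Lower bound, Theorem 4.2** | $r\min\{\mu,\sqrt r\}/(pn)$ | Low degree, or conditional |

*Table 1. Earlier guarantees are translated to Assumptions 1 and 2, with their logarithmic factors omitted.*

We make three contributions.

**First,** we give a polynomial-time estimator, DecoyBalance, with risk $O(r^{3/2}/(pn))$ for all $n$, $r$ and $p$ (Theorem 3.3). Thus $pn^2=O(nr^{3/2})$ suffices for any constant accuracy, in place of $nr^2$.

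**Second,** we prove a lower bound that matches up to a universal constant, for every fixed $r\ge2$ and $pn$ as $n\to\infty$ (Theorem 4.2). It is unconditional for low-degree estimators. Its extension to all polynomial-time algorithms rests on Conjecture 4.1.

**Finally,** we answer the second question negatively in the same two senses (Corollary 4.3).

## 2 Preliminaries

**Basic notation.** We write $\|B\|$, $\|B\|_*$, $\|B\|_F$ and $\|B\|_\infty$ for the operator, nuclear, Frobenius and largest-entry norms. The all-ones matrix is $J$, the entrywise product is $\circ$, and $\delta_{ij}=\mathbf 1\{(i,j)\in\Omega\}$. The letters $c,C$ denote positive universal constants. In the upper bounds we assume $pn\ge1$, since they are trivial otherwise.

The max-norm $\gamma_2(B)$ is the minimum of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over factorizations $B_{ij}=\langle u_i,v_j\rangle$.

**Three standard inequalities.** John's theorem gives
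$$\gamma_2(B)\le\sqrt{\operatorname{rank}B}\,\|B\|_\infty, \tag{1}$$
with factors of dimension $\operatorname{rank}B$ (Linial et al., 2007). Hence $M$ lies in the convex set
$$\mathcal K=\{B:\|B\|_\infty\le1,\ \gamma_2(B)\le\sqrt r\}.$$

Next,
$$\|B\circ B'\|_*\le\gamma_2(B)\|B'\|_*. \tag{2}$$
For $B=UV^\top$ and $B'=xy^\top$, this follows from $B\circ B'=(\operatorname{diag}(x)U)(\operatorname{diag}(y)V)^\top$. The general case follows by summing over the SVD of $B'$. Taking $B'=J$ gives $\|B\|_*\le n\gamma_2(B)$.

Lastly, for every $\Delta$,
$$\|M\|_*-\|M+\Delta\|_*\le2\sqrt{2r}\,\|\Delta\|_F-\|\Delta\|_*. \tag{3}$$
To see this, let $\Delta_2$ be the projection of $\Delta$ away from both the row and column spaces of $M$, and let $\Delta_1=\Delta-\Delta_2$. Then $\|M+\Delta\|_*\ge\|M\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$ and $\|\Delta_1\|_*\le\sqrt{2r}\|\Delta\|_F$.

## 3 DecoyBalance: an estimator for unknown sampling probabilities

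The estimator adds random cells, called decoys, to $\Omega$. It then weights the union so that it resembles a uniform sample, without using which cells are decoys. The decoys have no responses and are dropped from the final regression.

> **Algorithm 1: DecoyBalance**
>
> **Input:** $\Omega$, the responses on $\Omega$, $r$ and $p$. Set $q=\min\{1,p\sqrt r\}$.
>
> **Step 1: Add decoys.** Put each cell in a set $\Gamma$ independently with probability $q$. Let $S=\Omega\cup\Gamma$.
>
> **Step 2: Balance.** If $q=1$, set $W=J$. Otherwise, using a deterministic solver that is given only $S$ and $q$, minimize $\|W-qJ\|$ over $W\in[0,1]^{n\times n}$ supported on $S$. Set $\lambda=\max\{\sqrt{qn},\|W-qJ\|\}$.
>
> **Step 3: Regress.** With $\tau=16C_0\lambda$ and $C_0$ from Lemma 3.2, return
> $$\hat M\in\arg\min_{B\in\mathcal K}\ \sum_{(i,j)\in\Omega}W_{ij}(B_{ij}-Y_{ij})^2+\tau\|B\|_*.$$

Both optimizations are semidefinite programs. Solving each to additive accuracy $1$ suffices, so the algorithm runs in polynomial time.

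**Analysis of Algorithm 1.** The proofs are in Appendix B. The first lemma shows that the weighted loss retains enough curvature after the decoys are dropped.

**Lemma 3.1.** *Run Steps 1 and 2 with any $q\in[p,1]$. Then $\mathbb E\lambda^2\le Cqn$. Conditionally on $S$, the $\delta_{ij}$ are independent, and their means $\pi_{ij}$ satisfy, for every $\Delta$,*
$$\sum_{ij}W_{ij}\pi_{ij}\Delta_{ij}^2\ \ge\ \frac p2\|\Delta\|_F^2-\frac p{2q}\|W-qJ\|\,\gamma_2(\Delta)\|\Delta\|_*. \tag{4}$$

The second shows that the objective of Step 2 also controls the noise.

**Lemma 3.2.** *There is a universal $C_0\ge1$ with the following property. Let $W\in[0,1]^{n\times n}$, $q\in(0,1]$ and $\lambda\ge\max\{\sqrt{qn},\|W-qJ\|\}$. If $Z$ has independent centered entries in $[-1,1]$, then*
$$\mathbb E\big(\|W\circ Z\|-C_0\lambda\big)_+\le\sqrt{2\pi}.$$

**Theorem 3.3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
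$$\frac{\mathbb E\|\hat M-M\|_F^2}{n^2}\le C\,\frac{r\min\{\sqrt r,1/p\}}{pn}.$$

**Remark 1.** Write $q=Kp$. The noise contributes $Kr/(pn)$ to the risk, and the last term of (4) contributes $r^2/(Kpn)$. The choice $K=\sqrt r$ equates them.

**Remark 2.** For an $n_1\times n_2$ matrix, padding with observed zeros gives $\mathbb E\|\hat M-M\|_F^2\le Cr^{3/2}\max\{n_1,n_2\}/p$.

With unlimited computation, unknown probabilities cost at most a logarithm.

**Proposition 3.4.** *Under Assumptions 1 and 2, some estimator has risk at most $Cr\log(2+pn)/(pn)$.*

**Comparison with spectral reweighting.** Choosing weights by a spectral criterion goes back to Lee & Shraibman (2013) and Cheng & Ge (2018). The closest work is that of Wang et al. (2021). They combine such weights with inequality (2), a max-norm constraint and a nuclear norm penalty. Steps 2 and 3 follow their scheme.

Weights supported on $\Omega$ can only guarantee $\|W-pJ\|\lesssim\sqrt{pn}$. By (1) and the dual form of (2), this gives $\|W\circ M-pM\|\lesssim\sqrt{rpn}$. Truncating $p^{-1}W\circ Y$ to rank $r$, in the manner of Foucart et al. (2021), then gives risk $O(r^2/(pn))$.

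The new ingredient is Step 1. The denser set $S$ can be balanced more accurately. Given $S$, each of its cells is a real observation with probability at least $p/(2q)$, so weights computed from $S$ cannot avoid the real observations.

## 4 Lower bound

The *degree* of an estimator is at most $t$ if each of its entries is a sum of functions that each depend on the observations at no more than $t$ cells. This is a standard model of efficient estimation (Schramm & Wein, 2022).

**Labeled block models.** Fix $d>0$ and two finite probability spaces of row types and column types. Let $\kappa_+$ and $\kappa_-$ be strictly positive kernels, each averaging to $1$ in either argument when the other is fixed. Draw independent types $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Given the types, the entries of $O\in\{0,\pm1\}^{n\times n}$ are independent, with
$$\Pr(O_{ij}=y)=\frac d{2n}\,\kappa_y(a_i,b_j),\qquad y=\pm1.$$
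The value $0$ means "unobserved". Call the model *subcritical* if the two integral operators with kernels $\kappa_y-1$ have $L^2$ operator norm at most some $\nu>0$ with $d\nu^2<1$.

**Conjecture 4.1 (Kesten–Stigum).** *Fix a subcritical model and a mean-zero function $g$ of the row type. If a randomized polynomial-time algorithm maps $O$ to $f\in[-1,1]^n$, then $\mathbb E\,|n^{-1}\sum_if_i\,g(a_i)|\to0$.*

This is a special case of the prediction that weak recovery is hard whenever the uninformative fixed point of belief propagation is stable. See Decelle et al. (2011) for block models, Heimlicher et al. (2012) for edge labels, and Liu et al. (2021) for general sparse models.

Call a sequence of estimators *tractable* if either

- (a) it has degree at most $n^{1/13}$, or
- (b) it runs in polynomial time and Conjecture 4.1 holds.

**Theorem 4.2.** *Fix $r\ge2$, $\mu\ge2$ and $D>0$, and let $p=D/n$. Every tractable estimator satisfies*
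$$\liminf_{n\to\infty}\ \sup\ \frac{\mathbb E\|\hat M-M\|_F^2}{n^2}\ \ge\ c\min\Big\{1,\frac{r\min\{\mu,\sqrt r\}}{D}\Big\}.$$
*The supremum is over instances satisfying Assumptions 1 and 2 with all $p_{ij}\le\mu p$.*

With Theorem 3.3 and under Conjecture 4.1, the optimal polynomial-time risk over all semi-random instances is therefore $\Theta(\min\{1,r^{3/2}/(pn)\})$.

**Remark 3.** The hard matrix is the difference of two low-rank sign matrices $\phi_1$ and $\phi_2$. The extra observations fall where $\phi_1=\phi_2$, so their responses are pure noise. Recognizing these cells means finding $\phi_1\circ\phi_2$, whose energy is spread over order $r^2$ singular values, each too small to detect.

For the distribution-free problem, allow any $p_{ij}\in[0,1]$ with $\sum p_{ij}\le N$, and define the weighted risk
$$\mathcal R_N=\frac1N\,\mathbb E\sum_{ij}p_{ij}(\hat M_{ij}-M_{ij})^2.$$

**Corollary 4.3.** *Fix $r\ge2$ and $D\ge r$, and let $N=Dn$. Every tractable estimator satisfies*
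$$\liminf_{n\to\infty}\ \sup\ \mathcal R_N\ \ge\ c\min\Big\{\sqrt{r/D},\ r^{3/2}/D\Big\}.$$
*Least squares over $\mathcal K$ has $\mathcal R_N\le C\sqrt{r/D}$, and exhaustive search has $\mathcal R_N\le Cr\log(2+D)/D$.*

In particular, the max-norm rate is matched up to a constant when $rn\le N\le r^2n$.

**Comparison with prior work.** Hardt et al. (2014) show that it is hard to find a completion of low rank. Our bounds put no constraint on the rank of the output, and they apply to well-specified random noise. The gap in Corollary 4.3 is a matrix counterpart of the gap between slow and fast rates in sparse regression (Zhang et al., 2014).

## 5 Conclusion

Unknown sampling probabilities cost at most a factor of $\sqrt r$ in polynomial time. This factor is necessary for low-degree estimators and, under the Kesten–Stigum conjecture, for all efficient ones.

Our upper bound uses independence across cells, so it does not cover an adversary who first inspects a realized uniform sample. Our lower bounds keep $r$ and $pn$ fixed as $n$ grows. For the distribution-free problem with $N\gg r^2n$, it remains open whether the rate $\operatorname{poly}(r)\,n/N$ is achievable efficiently.

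# Appendix

## A Additional related work

**Uniform and modeled sampling.** Recent work obtains optimal or nearly optimal sample sizes for exact completion from uniform samples (Cai et al., 2026; Hariri, 2026; Yan et al., 2026). Ma & Chen (2019) and Chen et al. (2026) treat nonuniform sampling by modeling the missingness. We impose no such model.

**Semi-random models.** Cheng & Ge (2018) and Kelner et al. (2024a) give nearly linear time algorithms for incoherent matrices, with sample sizes polynomial in the rank. Their focus is running time rather than the optimal risk under random noise. Moitra et al. (2016) show that a seemingly helpful adversary can move an information-theoretic threshold.

**Related techniques.** Mixing data with synthetic samples is familiar from noise-contrastive estimation (Gutmann & Hyvärinen, 2010) and knockoffs (Barber & Candès, 2015). Lemma 3.2 is a weighted version of the bound of Agarwal et al. (2019) on random signings of expanders, and uses a dyadic decomposition as in Bilu & Linial (2006). Hidden cancellations in the design also underlie the sparse regression lower bounds of Buhai et al. (2024) and Kelner et al. (2024b). Appendix C.3 adapts the dual certificate method of Sohn & Wein (2025) to labeled bipartite graphs.

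## B Proofs for Section 3

We use three published results.

**(T1) Regularization** (Le et al., 2017). Consider a graph on $m$ vertices with independent edges, each of probability at most $d/m$, and adjacency matrix $A$. With probability at least $1-1/m$, the following holds. After deleting the edges at any set of at most $10m/d$ vertices, the new adjacency matrix $A'$ satisfies $\|A'-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$, where $d'$ is its maximum degree.

**(T2) Concentration** (Boucheron et al., 2013, Theorem 6.10). A convex $1$-Lipschitz function $F$ of independent variables in $[-1,1]$ satisfies $\Pr(F>\mathbb EF+t)\le e^{-t^2/8}$.

**(T3) Contraction** (Meir & Zhang, 2003). Suppose $|g_e(\theta)-g_e(\theta')|\le|h_e(\theta)-h_e(\theta')|$ for all $e,\theta,\theta'$. For independent uniform signs $\varepsilon_e$ and any function $\Phi$,
$$\mathbb E\sup_\theta\Big[\Phi(\theta)+\sum_e\varepsilon_eg_e(\theta)\Big]\le\mathbb E\sup_\theta\Big[\Phi(\theta)+\sum_e\varepsilon_eh_e(\theta)\Big].$$

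Throughout this appendix, $L=qn$.

### B.1 Proof of Lemma 3.1

View $\Gamma$ as a bipartite graph on $2n$ vertices, each of expected degree $L\ge1$. Delete the edges at the $\min\{2n,\lfloor10n/L\rfloor\}$ vertices of largest degree. Let $W_0$ be the indicator matrix of the remaining edges, and let $d'$ be their maximum degree. Since $\Gamma\subseteq S$, the matrix $W_0$ is feasible in Step 2.

If $d'>0$, then more than $10n/L$ vertices had degree at least $d'$ in $\Gamma$. Hence
$$\frac{10n}L\,\mathbb E(d'-L)_+^2\le\sum_v\mathbb E(\deg v-L)^2\le2nL,$$
which gives $\mathbb Ed'\le2L$.

By (T1) with $m=2n$ and $d=2L$, we have $\|W_0-qJ\|^2\le C(L+d')$ outside an event of probability $1/(2n)$. On that event, the feasible point $0$ has objective value $L$. The expected square of the optimum is thus at most $CL+L^2/(2n)\le CL$. It follows that $\mathbb E\lambda^2\le CL$.

The pairs $(\delta_{ij},\mathbf 1\{(i,j)\in S\})$ are independent across cells, so the $\delta_{ij}$ are independent given $S$. For $(i,j)\in S$,
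$$\pi_{ij}=\frac{p_{ij}}{p_{ij}+q-p_{ij}q}\ge\frac p{p+q}\ge\frac p{2q}.$$
Since $W$ is nonnegative and supported on $S$,
$$\sum W_{ij}\pi_{ij}\Delta_{ij}^2\ge\frac p{2q}\langle W,\Delta\circ\Delta\rangle\ge\frac p{2q}\Big(q\|\Delta\|_F^2-\|W-qJ\|\,\|\Delta\circ\Delta\|_*\Big).$$
Applying (2) proves (4). ∎

### B.2 Proof of Lemma 3.2

Let $A=W\circ Z$. For nonnegative vectors $a$ and $b$,
$$a^\top Wb\le q\|a\|_1\|b\|_1+\lambda\|a\|_2\|b\|_2. \tag{5}$$

**Large coordinates.** Let $x,y$ be unit vectors, and let $x''$ keep the coordinates of $x$ whose magnitude exceeds $\sqrt q$. Then $\|x''\|_1\le1/\sqrt q$, and (5) gives
$$|x''^\top Ay|\le\sqrt{qn}+\lambda\le2\lambda.$$
The same applies to $y$. At a total cost of $4\lambda$, we may therefore restrict to vectors in the unit ball whose coordinates have magnitude at most $\sqrt q$.

**Decomposition by level.** A coordinate has level $0$ if its magnitude is at most $2/\sqrt n$. It has level $k\ge1$ if its magnitude lies in $(2^k/\sqrt n,\,2^{k+1}/\sqrt n]$. At most $m_k=\lfloor n4^{-k}\rfloor$ coordinates have level $k$ or more. With superscripts denoting restriction by level,
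$$x^\top Ay=\sum_k(x^{=k})^\top Ay^{\ge k}+\sum_k(x^{>k})^\top Ay^{=k}. \tag{6}$$

Fix $k$ with $m_k\ge1$. Let $G_k$ be the supremum of $|u^\top Av|$ over $m_k$-sparse vectors $u,v$ in the unit ball with $\|u\|_\infty\le2^{k+1}/\sqrt n$ and $\|v\|_\infty\le\sqrt q$. For a fixed such pair, Hoeffding's lemma and (5) show that $u^\top Av$ is subgaussian with variance proxy
$$\sum W_{ij}^2u_i^2v_j^2\le q+\lambda\|u\|_\infty\|v\|_\infty\le\frac{3\cdot2^k\lambda^2}n.$$

**A net for each level.** Once the supports are fixed, $u$ and $v$ range over symmetric convex bodies of dimension $m_k$. Each body has a $1/4$-net, in its own norm, of size at most $9^{m_k}$. The supremum of the bilinear form is at most twice its largest absolute value on the two nets.

Over all supports there are at most $(9en/m_k)^{2m_k}$ net pairs. The logarithm of this number is at most $C(k+1)n4^{-k}$. The subgaussian maximal inequality yields
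$$\mathbb EG_k\le C\lambda\sqrt{(k+1)2^{-k}}.$$
These bounds sum to $C\lambda$. The second sum in (6) is handled by transposition, so $\mathbb E\|A\|\le C_0\lambda$.

Finally, $Z\mapsto\|W\circ Z\|$ is convex and $1$-Lipschitz. Integrating (T2) gives the claim. ∎

### B.3 Proof of Theorem 3.3

Condition on $S$, which fixes $W$, $\lambda$ and $\tau$. The variables $Z_{ij}=\delta_{ij}(Y_{ij}-M_{ij})/2$ are independent, centered and in $[-1,1]$. Every $\Delta\in\mathcal K-M$ has $\|\Delta\|_\infty\le2$, $\gamma_2(\Delta)\le2\sqrt r$ and $\|\Delta\|_*\le2n\sqrt r$.

**Part 1: the random terms.** With suprema over $\Delta\in\mathcal K-M$, define
$$R_1=\sup\Big[4\langle W\circ Z,\Delta\rangle-\frac\tau4\|\Delta\|_*\Big],\qquad R_2=\sup\Big[\sum W_{ij}(\pi_{ij}-\delta_{ij})\Delta_{ij}^2-\frac\tau4\|\Delta\|_*\Big].$$
Since $\tau/4=4C_0\lambda$, we have $R_1\le8n\sqrt r\,(\|W\circ Z\|-C_0\lambda)_+$. Lemma 3.2 gives $\mathbb E[R_1\mid S]\le Cn\sqrt r$.

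For $R_2$, Jensen's inequality lets us replace $\pi$ by a conditionally independent copy $\delta'$ of $\delta$. The array $\delta'-\delta$ has the law of $\varepsilon\circ|\delta'-\delta|$, where $\varepsilon$ is a matrix of independent signs. The map $z\mapsto z^2$ is $4$-Lipschitz on $[-2,2]$, so (T3) gives
$$\mathbb E[R_2\mid S]\le\mathbb E_\varepsilon\sup\Big[4\langle W\circ\varepsilon,\Delta\rangle-\frac\tau4\|\Delta\|_*\Big]\le Cn\sqrt r.$$
The last inequality is the bound for $R_1$ with $\varepsilon$ in place of $Z$.

**Part 2: optimality.** Now let $\Delta=\hat M-M$. Comparing the objective of Step 3 at $\hat M$ and at $M$ gives
$$\sum W_{ij}\delta_{ij}\Delta_{ij}^2\le4\langle W\circ Z,\Delta\rangle+\tau(\|M\|_*-\|\hat M\|_*)+1.$$
By (3) and the definitions of $R_1$ and $R_2$,
$$\sum W_{ij}\pi_{ij}\Delta_{ij}^2\le2\sqrt{2r}\,\tau\|\Delta\|_F-\frac\tau2\|\Delta\|_*+R_1+R_2+1. \tag{7}$$

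**Part 3: curvature.** By (4), the left side of (7) is at least $\frac p2\|\Delta\|_F^2-\lambda\|\Delta\|_*$. Indeed, either $q=p\sqrt r$, so that $\frac p{2q}\gamma_2(\Delta)\le1$, or $q=1$, so that $W=qJ$.

Since $\tau/2\ge\lambda$, we can drop the nuclear norm terms. Using $2\sqrt{2r}\,\tau z\le pz^2/4+8r\tau^2/p$, we obtain
$$\|\Delta\|_F^2\le\frac{32r\tau^2}{p^2}+\frac{4(R_1+R_2+1)}p.$$
Lemma 3.1 gives $\mathbb E\tau^2\le Cqn$, and so
$$\frac{\mathbb E\|\Delta\|_F^2}{n^2}\le C\frac{rq}{p^2n}+C\frac{\sqrt r}{pn}.$$
The theorem follows because $q/p=\min\{\sqrt r,1/p\}\ge1$. ∎

### B.4 Proof of Proposition 3.4

We may assume $r\le pn$. Run Steps 1 and 2 with $q=\min\{1,rp\}$.

Put $\zeta=L^{-1/2}$. Let $\mathcal N$ be a maximal $\zeta$-separated set, in $\|\cdot\|_\infty$, of matrices in $[-1,1]^{n\times n}$ of rank at most $r$. Rounding the $2n$ factors in (1) to a net of the ball of radius $r^{1/4}$ in $\mathbb R^r$ gives $|\mathcal N|\le(C\sqrt r/\zeta)^{2rn}$.

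Let $\hat M$ minimize the $W$-weighted squared loss over $\mathcal N$. Conditionally on $S$, define
$$F(B)=\sum W_{ij}\delta_{ij}\big[(B_{ij}-Y_{ij})^2-(M_{ij}-Y_{ij})^2\big],\qquad\bar F(B)=\sum W_{ij}\pi_{ij}(B_{ij}-M_{ij})^2.$$
Each summand $X$ of $F(B)$ has $|X|\le4$ and $\mathbb EX^2\le16\,\mathbb EX$. From $e^{-z}\le1-z+z^2$ on $[-1,1]$ we get $\mathbb Ee^{-X/32}\le e^{-\mathbb EX/64}$. Independence and Jensen's inequality then give $\mathbb E\max_{\mathcal N}(\bar F-2F)\le64\log|\mathcal N|$. Comparing $\hat M$ with a net point nearest to $M$,
$$\mathbb E[\bar F(\hat M)\mid S]\le64\log|\mathcal N|+2\zeta^2\sum W_{ij}\pi_{ij}. \tag{8}$$
Since $\sum W_{ij}\le n(L+\lambda)$, we have $\mathbb E\bar F(\hat M)\le Crn\log(2+pn)$.

The error $\Delta=\hat M-M$ has $\gamma_2(\Delta)\le2\sqrt r$ and $\|\Delta\|_*\le\sqrt{2r}\|\Delta\|_F$. If $q=1$, then (4) gives $\bar F(\hat M)\ge\frac p2\|\Delta\|_F^2$. If $q=rp$, it gives
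$$\bar F(\hat M)\ge\frac p4\|\Delta\|_F^2-\frac{2pr^2\lambda^2}{q^2},$$
and the last term has expectation at most $Crn$. The claim follows in both cases. ∎

## C Proofs of the lower bounds

### C.1 The construction

Let $h$ be the largest power of two with $2h\le r$, so that $h>r/4$. Let $H$ be an $h\times h$ Hadamard matrix. Fix parameters $\rho\in(0,1]$ and $\eta\in[h^{-1/2},1]$.

A row type is $a=(s,\sigma_1,\sigma_2,c_1,c_2)$ and a column type is $b=(\sigma_1',\sigma_2',c_1',c_2')$. All components are independent. The bit $s$ is Bernoulli$(\rho)$, the $\sigma$'s are uniform signs, and the $c$'s are uniform on $[h]$. Types of probability zero are discarded. Define
$$\phi_\ell(a,b)=\sigma_\ell\sigma_\ell'H_{c_\ell c_\ell'}\quad(\ell=1,2),\qquad m(a,b)=\frac s4(\phi_1-\phi_2),$$
$$\kappa_y(a,b)=1+s(1-\eta)\phi_1\phi_2+y\,\eta\,m(a,b).$$

**Lemma C.1.** *These kernels define a labeled block model, which is subcritical if $d\rho\eta^2<h$. Given the types, $O$ is an instance of Assumptions 1 and 2 with $M_{ij}=m(a_i,b_j)$ and $\eta d/n\le p_{ij}\le2d/n$. Moreover, $\mathbb EM_{ij}^2=\rho/8$.*

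*Proof.* If $s=0$, then $\kappa_y=1$. If $s=1$ and $\phi_1=\phi_2$, then $\kappa_y=2-\eta$. In both cases $m=0$. Otherwise $m=\pm\frac12$ and $\kappa_y=\eta(1+ym)$.

Thus the kernels are positive, and the observation probabilities are $d/n$ times $1$, $2-\eta$ or $\eta$. In every case an observed label has mean $m$. Each matrix $(\phi_\ell(a_i,b_j))_{ij}$ has rank at most $h$, so $M$ has rank at most $r$. Also $m\ne0$ with probability $\rho/2$, which gives $\mathbb Em^2=\rho/8$.

The uniform signs make $s\phi_1$, $s\phi_2$ and $s\phi_1\phi_2$ average to zero in each argument. These three operators have mutually orthogonal row spaces and mutually orthogonal column spaces, because they carry the distinct characters $\sigma_1$, $\sigma_2$ and $\sigma_1\sigma_2$, and likewise on the column side.

Since $\|H\|=\sqrt h$, their norms are $\sqrt{\rho/h}$, $\sqrt{\rho/h}$ and $\sqrt\rho/h$. The squared norm of $\kappa_y-1$ is therefore
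$$\rho\max\Big\{\frac{(1-\eta)^2}{h^2},\frac{\eta^2}{16h}\Big\}\le\frac{\rho\eta^2}h.\qquad∎$$

The next lemma says that tractable estimators do no better than the zero matrix. It is proved in Appendix C.3.

**Lemma C.2.** *If $d\rho\eta^2<h$, then every tractable estimator has $n^{-2}\mathbb E\|\hat M-M\|_F^2\ge\rho/8-o(1)$, where the expectation includes the types.*

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

For Theorem 4.2, take
$$\eta=\max\{h^{-1/2},2/\mu\},\qquad d=D/\eta,\qquad\rho=\min\Big\{1,\frac h{2\eta D}\Big\}.$$
Then $p\le p_{ij}\le\mu p$ for every choice of types, and $d\rho\eta^2\le h/2$. The worst-case risk is at least the average risk, which is at least $\rho/8-o(1)$ by Lemma C.2. Since $h>r/4$, this is the stated bound. ∎

For Corollary 4.3, take $d=D/2$, so that $\sum p_{ij}\le N$ and $d\ge h$. Choose
$$\eta=\max\big\{h^{-1/2},\sqrt{h/(2d)}\big\},\qquad\rho=\frac h{2d\eta^2}\le1.$$
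Again $d\rho\eta^2=h/2$. Since $p_{ij}\ge\eta d/n$, the weighted risk is at least $\eta/2$ times the unweighted risk. By Lemma C.2 its average is at least $\eta\rho/16-o(1)$, and
$$\eta\rho=\min\Big\{\sqrt{\frac h{2d}},\ \frac{h^{3/2}}{2d}\Big\}.$$

The two upper bounds are standard. For least squares over $\mathcal K$, symmetrization, (T3) and Grothendieck's inequality give
$$N\mathcal R_N\le C\,\mathbb E\sup_{B\in\mathcal K}\langle\delta\circ\varepsilon,B\rangle\le C\sqrt r\ \mathbb E\max_{x,y\in\{\pm1\}^n}x^\top(\delta\circ\varepsilon)y\le C\sqrt{rnN}.$$
For exhaustive search, apply (8) with $W=J$, $\pi_{ij}=p_{ij}$ and $\zeta^2=1/D$. ∎

### C.3 Proof of Lemma C.2

#### Polynomial-time estimators

Clipping does not increase the risk, so assume $\|\hat M\|_\infty\le1$. Let $f$ be a uniformly random column of $\hat M$. Then
$$\frac{\mathbb E\langle\hat M,M\rangle}{n^2}\le\sum_b\mathbb E\Big|\frac1n\sum_if_i\,m(a_i,b)\Big|.$$
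The sum is over finitely many column types, and each $m(\cdot,b)$ has mean zero. By Conjecture 4.1 the right side is $o(1)$. The claim follows from $\|\hat M-M\|_F^2\ge\|M\|_F^2-2\langle\hat M,M\rangle$.

#### Low-degree estimators

By symmetry it suffices to treat $X=M_{11}$. Let $t=n^{1/13}$. We construct a random variable $U$, depending on both $O$ and the types, such that $\mathbb EU^2=o(1)$ and $\mathbb E[Uf]=\mathbb E[Xf]$ for every $f$ of degree at most $t$. This suffices, because then
$$\mathbb E(f-X)^2=\mathbb EX^2+\mathbb E(f-U)^2-\mathbb EU^2\ge\rho/8-o(1).$$
Below, $C_1$ and $C_2$ may depend on the model but not on $n$.

**Step 1: dual bases.** Put $\theta=d/(2n)$ and $k_y=\kappa_y-1$. For a cell $e$, let $\kappa_y(e)$ be the kernel evaluated at its types, and let $P_e=\Pr(O_e=0\mid\text{types})$. Define
$$\chi_e^y=\mathbf 1\{O_e=y\}-\theta,\qquad\psi_e^y=\frac{\mathbf 1\{O_e=y\}}{\theta\kappa_y(e)}-\frac{\mathbf 1\{O_e=0\}}{P_e}.$$
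Given the types, $\chi_e^y$ has mean $\theta k_y(e)$, $\psi_e^y$ has mean zero, and $\psi_e^y\chi_e^{y'}$ has mean $\mathbf 1\{y=y'\}$. By Cauchy–Schwarz,
$$\mathbb E\Big[\Big(\sum_yz_y\psi_e^y\Big)^2\,\Big|\,\text{types}\Big]=\sum_y\frac{z_y^2}{\theta\kappa_y(e)}+\frac{(z_++z_-)^2}{P_e}\le\frac1{P_e}\sum_y\frac{z_y^2}{\theta\kappa_y(e)}. \tag{9}$$

A *labeled graph* $\alpha$ is a set of cells, viewed as bipartite edges, each carrying one sign. Write $\chi_\alpha,\psi_\alpha,\kappa_\alpha,k_\alpha$ for the corresponding products over its edges. The $\chi_\alpha$ with $|\alpha|\le t$ span the functions of degree at most $t$. Also,
$$\mathbb E[\psi_\beta\chi_\alpha\mid\text{types}]=\mathbf 1\{\beta\subseteq\alpha\}\,\theta^{|\alpha|-|\beta|}k_{\alpha\setminus\beta}, \tag{10}$$
where containment includes agreement of the labels.

**Step 2: the certificate.** Call row $1$ and column $1$ the *roots*. Let $\bar\alpha$ be the multigraph obtained by adding to $\alpha$ one extra edge between the roots. Call $\alpha$ *good* if $\bar\alpha$ is connected and has minimum degree at least two.

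Define numbers $x_\alpha$ for good $\alpha$ recursively by
$$\sum_{\text{good }\beta\subseteq\alpha}x_\beta\,\frac{\mathbb E[\kappa_\beta k_{\alpha\setminus\beta}]}{\mathbb E\kappa_\beta}=\mathbb E[Xk_\alpha]. \tag{11}$$
This is possible because the coefficient of $x_\alpha$ is $1$. Set
$$U=\sum_{\text{good }\beta,\ |\beta|\le t}\theta^{|\beta|}x_\beta\frac{\kappa_\beta}{\mathbb E\kappa_\beta}\,\psi_\beta.$$
By (10), for $|\alpha|\le t$ the identity $\mathbb E[U\chi_\alpha]=\mathbb E[X\chi_\alpha]$ is exactly (11). It remains to check (11) when $\alpha$ is not good.

- Suppose $\bar\alpha$ has a vertex of degree one. Averaging over its type makes the right side zero. If the vertex is a root, then $\alpha$ has no good subgraph. Otherwise it lies in no good subgraph, and the same averaging makes every term on the left zero.
- Suppose $\bar\alpha$ has minimum degree at least two but is disconnected. Write $\alpha=\alpha_0\cup\alpha_1$, where $\bar\alpha_0$ is the component of the roots. Then $\alpha_0$ is good and contains every good subgraph of $\alpha$. Each side of (11) equals its value for $\alpha_0$ times $\mathbb Ek_{\alpha_1}$.

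Given the types, terms of $U$ on different sets of cells are orthogonal. For terms on the same set, we tensorize (9). Since $P_e\ge1-2d/n$ and $t=o(n)$, for large $n$ we get
$$\mathbb EU^2\le2\sum_{\text{good }\alpha,\ |\alpha|\le t}\frac{\theta^{|\alpha|}x_\alpha^2}{\mathbb E\kappa_\alpha}. \tag{12}$$

**Step 3: bounding one term.** Fix a good $\alpha$ with $v$ vertices. The cycle rank of $\bar\alpha$ is $g=|\alpha|+2-v$, and $1\le g\le|\alpha|$.

Call the roots and the vertices of degree at least three in $\bar\alpha$ *branch vertices*. Since $\sum_w(\deg w-2)=2(g-1)$, their number $b$ is at most $2g$. The edges of $\alpha$ split into $P=g+b-2\le3g$ paths between branch vertices, some possibly closed. Every good subgraph of $\alpha$ is a union of whole paths.

Average the product of the $k_y$ along a path of length $\ell$ over its interior types. The result is the kernel of an operator of norm at most $\nu^\ell$. It is therefore bounded pointwise by $C_1\nu^\ell$, where $1/C_1$ is the smallest probability of a type.

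For good $\beta\subseteq\alpha$, let $P(\beta)$ count the paths it contains, and put $z_\beta=|x_\beta|/(C_1^{P(\beta)}\nu^{|\beta|})$. Since the kernels $\kappa_y$ are positive and $|X|\le1$, equation (11) yields
$$z_\beta\le1+\sum_{\text{good }\beta'\subsetneq\beta}z_{\beta'}.$$
Unrolling the recursion bounds $z_\alpha$ by the number of ordered partitions of the $P$ paths, which is at most $P^P$. Hence
$$|x_\alpha|\le(C_1P)^P\nu^{|\alpha|}.$$

Removing at most $g$ edges from $\alpha$ leaves a forest, on which the product of the $\kappa_y$ has mean $1$. Since $\kappa_y\ge\eta/2$, we have $\mathbb E\kappa_\alpha\ge(\eta/2)^g$.

**Step 4: counting.** Given $g$ and $P$, a good graph is specified by:

- the endpoints of its paths among the abstract branch vertices, in at most $(2g)^{2P}$ ways;
- the path lengths, which determine the side of every vertex;
- the indices of its $|\alpha|-g$ non-root vertices, in at most $n^{|\alpha|-g}$ ways;
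- its labels, in $2^{|\alpha|}$ ways.

Because $2\theta n=d$, summing over the length of one path contributes at most $\sum_{\ell\ge1}(d\nu^2)^\ell\le(1-d\nu^2)^{-1}$. Substituting into (12),
$$\mathbb EU^2\le2\sum_{1\le g\le t}\Big(\frac2{\eta n}\Big)^g\sum_{1\le P\le3g}\frac{(2gC_1P)^{2P}}{(1-d\nu^2)^P}\le\sum_{1\le g\le t}\Big(\frac{C_2\,g^{12}}n\Big)^g.$$
As $g\le n^{1/13}$, the last sum is $O(n^{-1/13})$. This completes the proof. ∎
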